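# Finding the Correct Winner in Multi-Issue Domains When Voters Order the Issues Differently

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much voters must communicate before a maximum likelihood estimator (MLE) can find the correct winner over $p$ binary issues. We use the threshold noise model of Xia, Conitzer and Lang, conditioned on each voter's CP-net following her own order over the issues.

We first show that the orders do not affect how many voters are needed. If $h$ is the entropy of the noise, any $n>1/(1-h)$ voters bring the MLE within a constant distance of the correct winner. If they share an order, polynomially many questions suffice.

Next, we determine the exponent of the communication cost for every collection of $n$ orders, over all interactive protocols. For fixed $n$, the worst case is $2^{(\omega+o(1))p}$ bits, where $\omega=h^2/(h+(n-1)(1-h))$. Random orders also need exponentially many bits.

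Finally, we let the electorate grow. Polynomial communication suffices for all orders exactly when there are $\Omega(p/\log p)$ voters.

## 1 Introduction

One reason to hold a vote is that some decision is correct and each voter knows a little about it. A noise model describes how the votes depend on the correct decision, and its maximum likelihood estimator is a voting rule [17]. For unstructured sets of alternatives, much is known about how many votes reveal the truth [7] and how many bits common rules require [10].

When the decision consists of several issues, a voter's view on one issue may depend on how others are settled. CP-nets [5] express such dependencies. If all dependencies follow one order, the issues can be decided sequentially at a cost of one bit per voter per issue [14].

Xia, Conitzer and Lang [16] brought maximum likelihood to this setting. They proved that no unanimous sequential rule is the MLE of a very weakly decomposable noise model. They also introduced distance-based threshold models, whose MLEs need no common order. Later work studied related rules [9] and the worst-case quality of sequential voting [11].

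A CP-net drawn from a threshold model is exponentially large, so it cannot simply be handed in. This raises a question that appears not to have been asked. *If the model is true, how much must the voters say for its MLE to be found, and does it matter that they have no common order?*

The orders turn out to be irrelevant to the number of voters needed and decisive for communication. Suppose that the voters are right 90% of the time on the comparisons about which they are informed. Then two voters jointly know the correct value of all but $O(1)$ issues. With the same order, they can find these values by exchanging polynomially many bits. With opposite orders, they need about $2^{0.22p}$ bits, whatever protocol they use. The lower bound rests on no complexity assumption.

The closest mathematical work lies outside voting. With a common order, the problem is to find a planted path in a tree. Arias-Castro et al. [1] determined the detection threshold for such paths, and searching for them is the sequential decoding of tree codes [12]. Our Theorems 1 and 2 adapt ideas from that literature, including Gallager's bounding method [13]. With different orders, the profile resembles a turbo code [4] whose component codes are held by different parties.

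Our main results, Theorems 3–6, concern this second case. The lower bounds use the information-cost method of Bar-Yossef et al. [3], which Braverman et al. [6] and Dagan and Shamir [8] developed for estimation. The general theorems of [6, 8] depend on a uniform bound on likelihood ratios, and here those ratios are exponentially large. We prove a variant that instead needs only a posterior weight to be small with high probability.

After some background, we define the model and count the voters it needs. We then treat shared orders, arbitrary orders and growing electorates, in that sequence. All proofs are in the appendix.

## 2 Technical background

### 2.1 CP-nets and orders

The set of alternatives is $\mathcal X=\{0,1\}^p$. Voter $j\le n$ has an order $\mathcal O_j$ over the issues, and $S_j(t)$ denotes the set of her first $t$ issues. We write $\vec{\mathcal O}=(\mathcal O_1,\dots,\mathcal O_n)$.

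A CP-net specifies a preferred value of each issue for each setting of the other issues. It is *$\mathcal O_j$-legal* if this value depends only on issues that are earlier in $\mathcal O_j$. Such a net has one *entry* for each *depth* $1\le t\le p$ and each *context* $u\in\{0,1\}^{S_j(t-1)}$. The entry names the preferred value of the $t$th issue given $u$. The *path* of an alternative $a$ consists of the $p$ entries whose contexts agree with $a$.

### 2.2 Threshold noise models

Fix $q\in(\frac12,1)$, and let $d$ be the correct winner. The model $\pi_{k,q}$ of [16] draws all local preferences independently. Given a setting $a_{-i}$ of the other issues, the value $d_i$ is preferred with probability $q$ if the Hamming distance from $a_{-i}$ to $d_{-i}$ is less than $k$. Otherwise it is preferred with probability $\frac12$.

Logarithms are binary, and $H_2$ is the binary entropy function. We put
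$$h=H_2(q),\qquad c=1-h,\qquad n_0=\lfloor 1/c\rfloor+1 .$$
Implicit constants depend only on $q$, and also on $n$ where $n$ is said to be fixed. "With high probability" refers to $p\to\infty$.

### 2.3 Protocols

Each voter knows her own CP-net. The orders and $q$ are public. In a *protocol*, the voters write bits on a common blackboard, in any number of rounds and with unlimited computation. The output is a function of the transcript, and the *cost* is the maximum number of bits written. A *query* is the special message that reveals one entry.

All probabilities include the draw of the profile. A protocol's own random choices can therefore be fixed, and we assume that protocols are deterministic.

## 3 Noise models for legal profiles

The model $\pi_{k,q}$ can produce cyclic preferences. We remove them by conditioning, in the way that Mallows' model [15] arises from Condorcet's: voter $j$ is drawn from $\pi_{k,q}$ conditioned on being $\mathcal O_j$-legal. Only one threshold then leaves a real aggregation problem.

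**Proposition 1** *After conditioning, the entries are independent given $d$.*

1. *If $k=1$, each entry on the path of $d$ names the correct value with probability $q$, and every other entry is a fair coin.*
2. *If $k\ge2$, a single voter's favorite alternative agrees with $d$ outside her last $m$ issues with probability $1-O\big((\frac{1-q}{q})^m\big)$.*

From now on $k=1$, the alternative $d$ is uniformly random, and the voters are independent given $d$. The likelihood of $a$ increases with the number of entries on its $n$ paths that name its own value. So the MLE is still the rule $MLE_{\pi_{1,q}}$ of [16]. We call its outputs the *winners*.

**Theorem 1** *There is a constant $K=K(q)$ such that the following hold for all orders.*

1. *If $n\ge n_0$ and $x\ge0$, then with probability at least $1-2^{-x}$ every winner agrees with $d$ outside the last $K(1+x/n)$ issues of some voter's order.*
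2. *If $nc<1$, the expected fraction $\varepsilon$ of issues that any rule decides incorrectly satisfies $H_2(\varepsilon)\ge1-nc$.*

A jury of constant size thus holds enough information, however many issues there are. We study the cost of extracting it.

**Definition 1** *$CC(\vec{\mathcal O})$ is the least integer $C\ge1$ such that some protocol of cost at most $C$ outputs a winner with probability at least $2/3$.*

## 4 Voters who share an order

Sequential majority voting does poorly here. With $n$ fixed and odd, it makes its first mistake after $O(1)$ issues in expectation. All entries that it consults afterwards are fair coins, so it gets about half of the issues wrong. The remedy, as in sequential decoding, is to keep several partial decisions open.

**Algorithm 1** **INPUT:** $n_0$ voters with a common order, and a constant $K'$.

1. Start with the empty prefix.
2. For $t=1,\dots,p$:
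   - **2a.** Query the $n_0$ voters at each surviving prefix of length $t-1$, and form both extensions of that prefix.
   - **2b.** Along each extension, give an entry the factor $2q$ if it names the extension's value, and $2(1-q)$ otherwise.
   - **2c.** Keep the extension if, for every $s<t$, the product of its factors at depths $s+1,\dots,t$ is at least $2^{t-s}p^{-K'}$.
3. Output the surviving alternatives.

**Theorem 2** *If some $n_0$ of the voters share an order, then with high probability a winner can be found with $(np)^{O(1)}$ queries and time.*

## 5 Characterization of the communication cost

For $\vec t\in\{0,\dots,p\}^n$, define
$$U(\vec t)=\bigcup_j S_j(t_j),\qquad \delta(\vec t)=|U(\vec t)|-c\sum_j t_j .$$
Reading each voter $j$ to depth $t_j$ involves $|U(\vec t)|$ unknown values, and each depth of each voter supplies $c$ bits of evidence. So $\delta$ measures the shortfall of evidence.

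**Definition 2** *For $\vec\ell\in\{0,\dots,p\}^n$ and $1\le j\le n$, let*
$$B_0(\vec\ell)=\{\vec t:\vec t\le\vec\ell\},\qquad B_j(\vec\ell)=\{\vec t: t_j\ge\ell_j,\ t_i\le\ell_i\text{ for all } i\ne j\},$$
$$w(\vec\ell)=\min_{1\le j\le n}\ \min_{B_j(\vec\ell)}\delta\;-\;\min_{B_0(\vec\ell)}\delta .$$
*The* width *of the orders is $W(\vec{\mathcal O})=\max_{\vec\ell}w(\vec\ell)$.*

Informally, suppose that all entries down to depths $\vec\ell$ are public. Then even the best-placed voter has about $2^{w(\vec\ell)}$ candidates for the context in which her next useful entry lies. Since $w(\vec0)=0$, the width is nonnegative.

**Example 1** *Suppose that $n\ge n_0$ voters share an order, and let $\ell_j$ be the least coordinate of $\vec\ell$. Some minimizer of $\delta$ on $B_0(\vec\ell)$ has the form $t_i=\min(\ell_i,t)$. Since $nc>1$, we may take $t\ge\ell_j$, and then this minimizer lies in $B_j(\vec\ell)$. Hence $W=0$.*

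*For two opposite orders, $|U(\vec t)|=\min(p,t_1+t_2)$. Taking $\ell_1=\ell_2=\lfloor hp\rfloor$ gives $W\ge h^2p-1$.*

Our main theorem says that the width is the exponent of the communication cost.

**Theorem 3** *Fix $n\ge n_0$. For all orders,*
$$\log CC(\vec{\mathcal O})=W(\vec{\mathcal O})\pm O\big(\sqrt{p\log p}\big).$$

The worst orders have a simple form: the voters follow a common agenda, except that each puts her own favorite topics first.

**Definition 3** *For $nb\le p$, take an order made of consecutive blocks $F_0,F_1,\dots,F_n$, where $|F_0|=p-nb$ and the other blocks have size $b$. In the* pet-issue orders *$\vec{\mathcal O}^{\,b}$, voter $j$ uses this order with $F_j$ moved to the front.*

**Theorem 4** *Fix $n\ge n_0$, and let*
$$\omega=\frac{h^2}{h+(n-1)c}.$$
*All orders satisfy $W\le\omega p$, and some pet-issue orders satisfy $W\ge\omega p-O(1)$. Consequently,*
$$\max_{\vec{\mathcal O}}CC(\vec{\mathcal O})=2^{(\omega+o(1))p}.$$

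Typical orders come within a factor $c$ of the worst exponent.

**Proposition 2** *Fix $n\ge n_0$. Independent uniformly random orders satisfy $W\ge(h^2/n-o(1))p$ with high probability.*

## 6 Trading voters for communication

The exponent $\omega$ decreases like $1/n$. Voters who are not needed for accuracy therefore still make the correct winner cheaper to find. The next results hold uniformly in $n$.

**Theorem 5** *For all $n\ge n_0$ and all orders, a winner can be found with high probability using $(np)^{O(1)}2^{O(p/n)}$ queries.*

With too little communication, the voters can hardly improve on guessing.

**Theorem 6** *Let $\kappa=\log(1/q)$ and $b\le\kappa p/n$. Under $\vec{\mathcal O}^{\,b}$, a protocol of cost $C\ge1$ outputs the correct value of any given issue of $F_0$ with probability at most*
$$\tfrac12+O\big((n^2q^bC)^{1/3}\big).$$

In particular, Theorem 2 is fragile. Fix $n$, and let each voter move only $\lceil\log^2p\rceil$ issues to the front. Then every protocol of polynomial cost gets an expected fraction $\frac12-o(1)$ of the issues wrong, while the MLE gets $O(1)$ issues wrong.

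**Corollary 1** *Let $n_0\le n=n(p)\le p$. Then $\max_{\vec{\mathcal O}}CC(\vec{\mathcal O})$ is polynomial in $p$ if and only if $n=\Omega(p/\log p)$.*

## 7 Conclusion

The threshold MLE is defined without a common order, and it is accurate without one. The price of dropping the common order is communication. A constant number of voters jointly know the correct winner, but in the worst case it takes on the order of $p/\log p$ voters to find it with polynomially many bits. For a fixed number of voters, the width gives the exact exponent.

Several questions remain. The protocols of Theorems 3 and 5 may use exponential local computation, and we do not know how many voters polynomial time requires. We have also allowed each issue to depend on all earlier ones. It would be interesting to find the analogue of the width for sparse dependency graphs.

## References

[1] E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36(4):1726–1757, 2008.

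[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732, 2004.

[4] C. Berrou, A. Glavieux, and P. Thitimajshima. Near Shannon limit error-correcting coding and decoding: turbo-codes. In *Proceedings of ICC*, 1993.

[5] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. *JAIR*, 21:135–191, 2004.

[6] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proceedings of STOC*, 2016.

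[7] I. Caragiannis, A. Procaccia, and N. Shah. When do noisy votes reveal the truth? In *Proceedings of EC*, 2013.

[8] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *Proceedings of COLT*, 2018.

[9] V. Conitzer, J. Lang, and L. Xia. Hypercubewise preference aggregation in multi-issue domains. In *Proceedings of IJCAI*, 2011.

[10] V. Conitzer and T. Sandholm. Communication complexity of common voting rules. In *Proceedings of EC*, 2005.

[11] V. Conitzer and L. Xia. Paradoxes of multiple elections: an approximation approach. In *Proceedings of KR*, 2012.

[12] R. Fano. A heuristic discussion of probabilistic decoding. *IEEE Transactions on Information Theory*, 9(2):64–74, 1963.

[13] R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11(1):3–18, 1965.

[14] J. Lang and L. Xia. Sequential composition of voting rules in multi-issue domains. *Mathematical Social Sciences*, 57(3):304–324, 2009.

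[15] C. Mallows. Non-null ranking models. I. *Biometrika*, 44:114–130, 1957.

[16] L. Xia, V. Conitzer, and J. Lang. Aggregating preferences in multi-issue domains by using maximum likelihood estimators. In *Proceedings of AAMAS*, 2010.

[17] H. P. Young. Optimal voting rules. *Journal of Economic Perspectives*, 9(1):51–64, 1995.

## The appendix: proofs

**Proof of Proposition 1:** Each entry corresponds to a group of local preferences, and the groups are disjoint. Legality says that the preferences within each group agree. So the entries are independent, and an entry whose group has $m'$ biased members names the correct value with odds $(q/(1-q))^{m'}$.

For $k=1$, we have $m'=1$ on the path of $d$ and $m'=0$ elsewhere. For $k\ge2$, the depth-$t$ entry on that path has $m'\ge p-t+1$. A union bound over $t\le p-m$ gives the second claim. □

**Notation.** Let $\lambda_{j,t}(a)$ be $2q$ if voter $j$'s depth-$t$ entry on the path of $a$ names the value of $a$, and $2(1-q)$ otherwise. Put
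$$\Lambda_j(a;s,t)=\prod_{s<i\le t}\lambda_{j,i}(a),\qquad \Lambda(a;\vec t)=\prod_j\Lambda_j(a;0,t_j).$$
Given $d=a$, the entries down to depths $\vec t$ have density $\Lambda(a;\vec t)$ relative to fair coins. This density depends on $a$ only through its restriction to $U(\vec t)$.

Let $s_j(a)$ be the length of the longest initial segment of $\mathcal O_j$ on which $a$ and $d$ agree. Let $\mathcal F$ consist of $d$ and the entries on its paths. For $s=s_j(a)\le t$,
$$\Lambda_j(a;0,s)=\Lambda_j(d;0,s),\quad E[\Lambda_j(a;s,t)\mid\mathcal F]\le2,\quad E[\Lambda_j(a;s,t)\mid d]\le1. \tag{1}$$
Indeed, the factor at depth $s+1$ is at most $2$ and has mean $4q(1-q)\le1$. The deeper factors come from independent fair coins and have mean $1$.

The variables $\lambda_{j,t}(d)$ are independent copies of a variable $\lambda$ with $E\log\lambda=c>1/n_0$. Differentiating at $\theta=0$ shows that there are $\theta,\beta\in(0,1)$, depending only on $q$, with
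$$2^{\theta/n_0}E\lambda^{-\theta}\le\beta^2. \tag{2}$$

**Proof of Theorem 1:** Fix $\vec s$, and let $m=\sum_j(p-s_j)$. At most $2^{\min_j(p-s_j)}\le2^{m/n}$ alternatives have $s_j(a)=s_j$ for all $j$. A winner is at least as likely as $d$. By (1) and Markov's inequality, the probability given $\mathcal F$ that one of these alternatives wins is at most $\min(1,y)\le y^\theta$, where
$$y=2^{m/n+n}\prod_j\Lambda_j(d;s_j,p)^{-1}.$$
By (2), $Ey^\theta\le2^n\beta^{2m}$. Summing over all $\vec s$ with $m\ge L$ gives at most $(2/(1-\beta))^n\beta^L$. This is at most $2^{-x}$ for $L=K(n+x)$ and a suitable $K$. Outside this event, every winner has $\min_j(p-s_j(a))\le L/n$.

For the second claim, the profile $P$ given $d$ has divergence $ncp$ from fair coins, so $I(d;P)\le ncp$. If $\varepsilon_i$ is the error probability on issue $i$, then
$$(1-nc)p\le H(d\mid P)\le\sum_iH_2(\varepsilon_i)\le pH_2(\varepsilon).\qquad\square$$

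Let $r=\lceil K(1+\log p)\rceil$. Let $\Gamma(a)$ be the set of alternatives that agree with $a$ outside the last $r$ issues of some voter's order. This relation is symmetric, and $|\Gamma(a)|\le n2^r=np^{O(1)}$. For $n\ge n_0$, Theorem 1 gives
$$\Pr[\text{all winners lie in }\Gamma(d)]\ge1-1/p. \tag{3}$$

**Lemma 1** *From a public list $A$, a further $|A|(np)^{O(1)}$ queries and steps produce an alternative that is a winner whenever $d\in A$ and the event in (3) holds.*

**Proof:** Query all paths of all members of $\bigcup_{a\in A}\Gamma(a)$, and output the most likely member. □

**Proof of Theorem 2:** Run Algorithm 1 with $K'=3/\theta$. By Markov's inequality and (2), $d$ fails the test for a given pair $s<t$ with probability at most
$$(2^{t-s}p^{-K'})^\theta(E\lambda^{-\theta})^{n_0(t-s)}\le p^{-3}.$$
So $d$ survives with probability at least $1-1/p$.

There are $2^{t-s-1}$ prefixes of length $t$ that first differ from $d$ at depth $s+1$. By (1), each survives with probability at most $2^{s-t}p^{K'}$. The expected total number of surviving prefixes is therefore $O(p^{K'+2})$. We stop if the number exceeds $p^{K'+3}$, which has probability $O(1/p)$. Otherwise we apply Lemma 1. □

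The next lemma underlies all our lower bounds. Fix $\vec\ell$, and let $Z$ consist of all entries down to depths $\vec\ell$. Let $\vec\ell^{\,j}$ be $\vec\ell$ with its $j$th coordinate replaced by $p$. Define
$$\Sigma=\sum_a\Lambda(a;\vec\ell),\qquad G_j=\frac1\Sigma\sum_{a:\,s_j(a)\ge\ell_j}\Lambda(a;\vec\ell^{\,j})\quad(1\le j\le n).$$
The posterior probability of $a$ given $Z$ is $\Lambda(a;\vec\ell)/\Sigma$.

**Lemma 2** *Let $\Pi$ be the transcript of a protocol of cost $C$. Let $\Pi_0$ be its transcript when all entries outside $Z$ are replaced by fresh fair coins. For every $\eta>0$, the total variation distance between $(d,Z,\Pi)$ and $(d,Z,\Pi_0)$ is at most*
$$\sum_{j=1}^n\Pr[G_j>\eta]+\sqrt{n\eta C}.$$

**Proof:** Condition on $Z$. For $u\in\{0,1\}^{S_j(\ell_j)}$, let the block $X_{j,u}$ consist of voter $j$'s remaining entries whose contexts extend $u$. Let $u_j$ be the restriction of $d$ to $S_j(\ell_j)$, and let $x_j=X_{j,u_j}$. Given $d$ and $x_1,\dots,x_n$, all other blocks are independent and uniform.

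Write $P_0$ for the law under which *all* blocks are independent and uniform. The variable $G_j$ is a function of $(u_j,x_j)$. Summing the posterior over the alternatives that extend $u$ gives
$$\Pr[u_j=u,\ x_j=x]=G_j(u,x)\,P_0(X_{j,u}=x). \tag{4}$$

The inputs that produce a given transcript $\xi$ form a product set $E_1\times\dots\times E_n$, with one factor for each voter. For $P_0(\xi)>0$, put
$$\gamma_j(\xi;u,x)=\frac{P_0(E_j\mid X_{j,u}=x)}{P_0(E_j)},\qquad \epsilon_j(u,x)=\sum_\xi P_0(\xi)\big(1-\gamma_j(\xi;u,x)\big)_+ .$$
Thus $\epsilon_j(u,x)$ is the total variation distance by which conditioning on $X_{j,u}=x$ moves the law of the transcript under $P_0$. Pinsker's inequality and the independence of the blocks give
$$\sum_{j,u}E_0\,\epsilon_j(u,X_{j,u})^2\le\sum_{j,u}I_0(X_{j,u};\Pi_0)\le H_0(\Pi_0)\le C,$$
where the subscript $0$ refers to $P_0$. By (4) and the Cauchy–Schwarz inequality, under the true law,
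$$\sum_jE\big[\epsilon_j(u_j,x_j)\,\mathbf 1\{G_j\le\eta\}\big]\le\sqrt{n\eta C}. \tag{5}$$

Given $d,x_1,\dots,x_n$, the true transcript equals $\xi$ with probability $P_0(\xi)\prod_j\gamma_j(\xi;u_j,x_j)$. For nonnegative numbers, $(1-\prod_j\gamma_j)_+\le\sum_j(1-\gamma_j)_+$. So this conditional law is within $\sum_j\epsilon_j(u_j,x_j)$ of the law of $\Pi_0$. Bound the distance by $1$ when some $G_j>\eta$, use (5) otherwise, and average over $Z$. □

**Proof of Theorem 3:** Let $\Delta=\sqrt{p\log p}$. By Kolmogorov's maximal inequality, with high probability
$$|\log\Lambda_j(d;0,t)-ct|\le\Delta\quad\text{for all }j,t. \tag{6}$$
For $\vec s\le\vec t$, let $\mathcal A(\vec s,\vec t)$ be the set of restrictions to $U(\vec t)$ of the alternatives $a$ with $\min(s_j(a),t_j)=s_j$ for all $j$.

**Claim 1** *With high probability, for all $\vec s\le\vec t$,*
$$\sum_{u\in\mathcal A(\vec s,\vec t)}\Lambda(u;\vec t)\le2^{|U(\vec t)|-\delta(\vec s)+O(\Delta)}.$$

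**Proof of Claim 1:** Every such $u$ agrees with $d$ on $U(\vec s)$, so there are at most $2^{|U(\vec t)|-|U(\vec s)|}$ terms. Condition on a value of $\mathcal F$ that satisfies (6). By (1) and the independence of the voters, each term has mean at most $2^{c\sum_js_j+n\Delta+n}$. Apply Markov's inequality with a factor $2^\Delta$, and take a union bound over at most $(p+1)^{2n}$ pairs. □

*Upper bound.* Say that $a$ passes test $(j,t)$ if $\Lambda_j(a;0,t)\ge2^{ct-\Delta}$. This depends on $a$ only through its restriction to $S_j(t)$. Voter $j$ knows the set $Q_j$ of alternatives that pass all her tests.

The protocol maintains a public set $A$ and a vector $\vec\ell$, initially $\mathcal X$ and $\vec0$. It has a parameter $M$. In each round:

1. Each voter $j$ announces whether the members of $A\cap Q_j$ have at most $2M$ distinct restrictions to $S_j(\ell_j+1)$.
2. The first voter for whom this holds publishes these restrictions. If there is no such voter, the protocol gives up.
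3. Alternatives whose restriction was not published are deleted from $A$, and that voter's $\ell_j$ increases by one.

The rounds end when some $\ell_j=p$. Throughout, every member of $A$ passes every test $(i,t)$ with $t\le\ell_i$. Under (6), $d$ is never deleted.

We show that under Claim 1 the protocol never gives up, for a suitable $M=2^{W+O(\Delta)}$. Let $\vec t\in B_j(\vec\ell)$ minimize $\delta$ over $B_1(\vec\ell)\cup\dots\cup B_n(\vec\ell)$. Every $\vec s\le\vec t$ lies in $B_0(\vec\ell)\cup B_j(\vec\ell)$, so
$$\delta(\vec t)-\delta(\vec s)\le\max(0,w(\vec\ell))\le W.$$
Every $a\in A\cap Q_j$ passes all the tests $(i,t_i)$, so $\Lambda(a;\vec t)\ge2^{c\sum_it_i-n\Delta}$. By Claim 1, the number of restrictions of $A\cap Q_j$ to $U(\vec t)$ is at most
$$\sum_{\vec s\le\vec t}2^{\delta(\vec t)-\delta(\vec s)+O(\Delta)}\le M.$$
Since $S_j(\ell_j)\subseteq U(\vec t)$, there are at most $2M$ restrictions to $S_j(\ell_j+1)$, as required.

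There are at most $np$ rounds, each costing $O(pM)$ bits. At the end, $d\in A$ and $|A|\le2M$. Lemma 1 completes a protocol of cost $2^{W+O(\Delta)}$.

*Lower bound.* Choose $\vec\ell$ with $w(\vec\ell)=W$. Let $\vec s$ minimize $\delta$ on $B_0(\vec\ell)$, and write $\delta_0=\delta(\vec s)$. Then $\delta\ge\delta_0+W$ on every $B_j(\vec\ell)$ with $j\ge1$.

We first bound $\Sigma$ from below. Let $D$ be the average of $\prod_j\Lambda_j(a;s_j,\ell_j)$ over the alternatives $a$ that agree with $d$ on $U(\vec s)$. Keeping only these alternatives in the sum gives
$$\Sigma\ge2^{p-|U(\vec s)|}\,\Lambda(d;\vec s)\,D .$$
Given the restriction of $d$ to $U(\vec s)$, the variable $D$ is the density, relative to fair coins, of the entries of the voters $j$ at depths in $(s_j,\ell_j]$. Under its own law, a density is at most $1/p$ with probability at most $1/p$. Together with (6), this shows that with high probability
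$$\Sigma\ge2^{p-\delta_0-O(\Delta)}.$$

The alternatives in the numerator of $G_j$ are partitioned by the sets $\mathcal A(\vec s\,',\vec\ell^{\,j})$ with $\vec s\,'\in B_j(\vec\ell)$. By Claim 1, that numerator is at most $2^{p-\delta_0-W+O(\Delta)}$. Under (6), the same bound holds for $\Lambda(d;\vec\ell)$, because
$$c\sum_i\ell_i\le p-\delta(\vec\ell^{\,1})\le p-\delta_0-W.$$
Let $G_0=\Lambda(d;\vec\ell)/\Sigma$ be the posterior probability of $d$ given $Z$. We have shown that, for some constant $K_1$, with high probability
$$G_0,G_1,\dots,G_n\le\eta:=2^{-W+K_1\Delta}.$$

Now consider a protocol of cost $C$ with $1\le C\le2^{W-(K_1+1)\Delta}$, so that $\eta\le\eta C\le2^{-\Delta}$. Let $f$ be its output function. Given $Z$, the transcript $\Pi_0$ is independent of $d$. Hence
$$\Pr[d\in\Gamma(f(\Pi_0))]\le\Pr[G_0>\eta]+n2^r\eta=o(1).$$
By Lemma 2, also $\Pr[d\in\Gamma(f(\Pi))]=o(1)$. By (3), the protocol outputs a winner with probability $o(1)$.

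**(End of proof of Theorem 3.)** □

**Proof of Theorem 4:** Fix $\vec\ell$, write $w=w(\vec\ell)$, and let $\vec s$ minimize $\delta$ on $B_0(\vec\ell)$. Raising $s_j$ to $\ell_j$ gives a point of $B_j(\vec\ell)$ and increases $\delta$ by at most $h(\ell_j-s_j)$. So $\ell_j-s_j\ge w/h$ for all $j$. Since $\vec\ell^{\,1}\in B_1(\vec\ell)$ and $|U(\vec s)|\ge s_1$,
$$w\le\delta(\vec\ell^{\,1})-\delta(\vec s)\le h(p-s_1)-c\sum_{j\ne1}(\ell_j-s_j)\le hp-(n-1)cw/h .$$
This rearranges to $w\le\omega p$.

For the lower bound, let $\tau=\omega/h$, $\ell=\lfloor\tau p\rfloor$ and $b=\lceil c\ell\rceil$. The inequality $nc\tau<1$ is equivalent to $(1-c)^2+(n-1)c^2>0$, so $nb\le p$ for large $p$. Take the orders $\vec{\mathcal O}^{\,b}$ and $\vec\ell=(\ell,\dots,\ell)$.

Let $\vec t\in B_j(\vec\ell)$. For each voter $i\ne j$, the set $U(\vec t)$ contains at least $\min(t_i,b)\ge ct_i$ issues of $F_i$. It also contains at least $\min(t_j,p-(n-1)b)$ issues of $F_j\cup F_0$. Therefore
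$$\delta(\vec t)\ge\min\big(t_j,\ p-(n-1)b\big)-ct_j\ge\min\big(h\ell,\ hp-(n-1)b\big).$$
Both terms are $\omega p-O(1)$, since $h-(n-1)c\tau=h\tau=\omega$. As $\min_{B_0(\vec\ell)}\delta\le\delta(\vec0)=0$, we get $W\ge\omega p-O(1)$. The last claim follows from Theorem 3. □

**Proof of Proposition 2:** The complement of $U(\vec t)$ is an intersection of independent uniformly random sets of sizes $p-t_j$. Apply Hoeffding's inequality for sampling without replacement [2] to each successive intersection, and take a union bound over $\vec t$. With high probability, for all $\vec t$,
$$\delta(\vec t)=p\,\psi(\vec t/p)\pm O(\sqrt{p\log p}),\qquad\psi(\vec y)=1-\prod_i(1-y_i)-c\sum_iy_i .$$

Let $\tau=h/n$. Since $\psi$ is affine in each variable, its minimum over the box $y_j\in[\tau,1]$, $y_i\in[0,\tau]$ for $i\neq j$, is attained at a vertex. If $y_j=1$ there, then $\psi\ge h-(n-1)\tau\ge h\tau$. Otherwise $m\ge1$ coordinates equal $\tau$ and the rest are $0$, so
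$$\psi\ge m\tau\big(h-(m-1)\tau/2\big)\ge h\tau .$$
Taking every $\ell_j=\lfloor\tau p\rfloor$ gives $w(\vec\ell)\ge h\tau p-o(p)$. □

**Proof of Theorem 5:** Let $\rho=\sqrt{q/2}+\sqrt{(1-q)/2}$, so that $\frac12<\rho<1$. Let $m=\lceil(p/n+2)/\log(1/\rho)\rceil$.

Start with weights $\nu_0(a)=1$, and visit the voters in turn. At voter $j$, call a prefix in her order *heavy* if its extensions carry at least a fraction $2^{-m}$ of the total weight $\nu_{j-1}$. Query every entry whose context extends a heavy prefix by at most $m$ issues. There are at most $2^m$ heavy prefixes of each length, so this takes at most $p2^{2m+1}$ queries. Obtain $\nu_j(a)$ by multiplying $\nu_{j-1}(a)$ by $\sqrt{\lambda_{j,t}(a)}$ for each queried entry on the path of $a$.

Fix $d$. Put $\phi_j(a)=\nu_j(a)/\nu_j(d)$ and $\Phi_j=\sum_a\phi_j(a)$. Given the earlier voters' answers, $\phi_j(a)/\phi_{j-1}(a)$ is a product of independent factors, one for each queried entry on the paths of $a$ and $d$:

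- an entry of depth at most $s_j(a)$ contributes $1$;
- the entry of depth $s_j(a)+1$ contributes a factor of mean $2\sqrt{q(1-q)}\le1$;
- a deeper entry on either path contributes a factor of mean $\rho$.

In particular, $E\phi_j(a)\le1$. We split the alternatives into three classes.

1. Those with $s_j(a)\ge p-m$. There are at most $2^m$ of them, and they contribute at most $2^m$ to $E\Phi_j$.
2. The others whose longest common prefix with $d$ is heavy. Their entries at depths $s_j(a)+2,\dots,s_j(a)+m+1$ are queried, so they contribute at most $\rho^mE\Phi_{j-1}$.
3. The rest. They all extend the shortest prefix of $d$ that is not heavy, so they contribute at most $2^{-m}E\Phi_{j-1}$.

Since $\rho^m+2^{-m}\le2\rho^m\le2^{-p/n-1}$,
$$E\Phi_j\le2^{-p/n-1}E\Phi_{j-1}+2^m .$$
From $\Phi_0=2^p$ we obtain $E\Phi_n\le2^{m+2}$. The share of $d$ in the final weight is $1/\Phi_n$, which is at least $1/(p2^{m+2})$ with probability at least $1-1/p$. At most $p2^{m+2}$ alternatives have so large a share. Apply Lemma 1 to this list. □

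**Proof of Theorem 6:** We apply Lemma 2 with every $\ell_j=b$. The factor $\Lambda_i(a;0,b)$ depends only on the restriction of $a$ to $F_i$. It sums to $2^b$ over these restrictions, because the two values of an issue receive factors that sum to $2$. So the posterior $\mu$ given $Z$ is a product over the blocks. It is uniform on $F_0$, and each assignment to a block $F_i$ with $i\ge1$ has probability at most $q^b$. We have
$$G_j=\sum_{a:\,s_j(a)\ge b}\mu(a)\,\Lambda_j(a;b,p).$$

Condition on $d$ and $Z$. For $0\le s<|F_0|$, the alternatives with $s_j(a)=b+s$ have total mass at most $q^b2^{-s}$. By (1), each has $E\Lambda_j(a;b,p)\le(2q)^s$. Together they contribute at most $q^b/(1-q)$ to the mean of $G_j$.

The remaining alternatives in the sum agree with $d$ on $F_j\cup F_0$. They contribute at most
$$q^b\,2^{nb-p}(2q)^p=q^b\,2^{nb-\kappa p}\le q^b .$$
Thus $EG_j=O(q^b)$.

Put $\epsilon=(n^2q^bC)^{1/3}$ and $\eta=nq^b/\epsilon$. By Markov's inequality, the distance in Lemma 2 is $O(\epsilon)$. Finally, $\Pi_0$ is independent of the restriction of $d$ to $F_0$. An output computed from $\Pi_0$ is therefore correct on any given issue of $F_0$ with probability exactly $\frac12$. □

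**Proof of Corollary 1:** Sufficiency follows from Theorem 5. For necessity, take $\vec{\mathcal O}^{\,b}$ with $b=\lfloor\kappa p/n\rfloor$. Since $\kappa<1$, the block $F_0$ has $\Omega(p)$ issues. By (3), a protocol that outputs a winner with probability at least $2/3$ is correct on an expected fraction at least $2/3-o(1)$ of $F_0$. Theorem 6 then gives
$$C=\Omega(q^{-b}/n^2)=\Omega\big(2^{\kappa^2p/n}/n^2\big).$$
This is polynomial in $p$ only if $p/n=O(\log p)$. □
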